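\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Near}{\textsc{Near}}
\newcommand{\Extend}{\textsc{Extend}}

\title{Robust PCA for Tensor Trains of Any Order:\\ Exact Recovery up to Half the Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust PCA for a tensor $Y=M^*+S^*$ with $n$ modes of size $q$. Here $M^*$ has tensor-train rank at most $r$, the corruption $S^*$ is sparse and adversarial, and there is no other noise. The algorithm chooses which of the $q^n$ entries to read. Let $\Delta$ be the relative Hamming distance from $M^*$ to the nearest other tensor whose ranks are no larger. We give an exact formula for $\Delta$. We then show that, for any $\beta<1/2$, a corrupted fraction of at most $\alpha\le\beta\Delta$ can be corrected exactly, with high probability, using
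\[
n\,(1-2\beta)^{-4r}\poly\big(q,\,r,\,1/\alpha,\,1/(1-2\beta),\,\log n\big)
\]
operations. This holds for every nonzero $M^*$ over every field, with no incoherence or conditioning assumption. The constant $1/2$ is optimal. The dependence on $r$ is polynomial when $\beta=O(\log r/r)$, and enlarging that range would improve the decoding of arbitrary linear codes. For generic or incoherent real tensor trains, $\Delta$ is bounded below independently of $n$. For these tensors a second algorithm, polynomial in all parameters, tolerates a fraction $\widetilde\Omega(1/(\mu r)^2)$ of errors in every slice and reads $\widetilde O(nq\mu^2r^2)$ entries. Here $\mu$ is the incoherence, and $\mu=1$ in the generic case.
\end{abstract}

\section{Introduction}

Robust PCA asks for a low-rank array from a copy in which some entries have been replaced by arbitrary values. For matrices, Yi, Park, Chen and Caramanis \cite{yi} showed that most of the data can be left unread. Their gradient method, run on a random subsample, has cost nearly linear in the dimension when the rank is small. It tolerates the same order of corruption as it does on the whole matrix.

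For a tensor of high order, leaving most of the data unread is the only option. A tensor with $n$ modes of size $q$ has $q^n$ entries. If it is a \emph{tensor train} of rank $r$ \cite{ose}, also called a matrix product state or a layered weighted automaton, then $nqr^2$ numbers describe it. Interpolation methods find these numbers from polynomially many entries, but they need those entries to be correct. Their guaranteed tolerance to gross errors therefore vanishes as $n$ grows.

We show that this loss is avoidable. For every tensor train we determine the number of errors at which it can cease to be the unique closest tensor of its ranks. We give an algorithm that corrects any fixed proportion below one of that number. Its cost is linear in $n$ up to logarithms when the rank, mode size and error rate are fixed.

\subsection{The Model and Related Work}

We have access to entries of $Y=M^*+S^*$ and want a tensor-train representation of $M^*$. The positions and values of the errors may depend on $M^*$ in any way. We bound either their total fraction or their fraction in each slice. For matrices, the second condition is the row and column condition used in \cite{chandra,yi}.

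For $\mu$-incoherent matrices, convex relaxation \cite{candes,chandra} tolerates a fraction of order $1/(\mu r)$ in each row and column \cite{chen,hsu}. Faster non-convex methods appear in \cite{netra,yi,chera}. Guarantees for tensors include \cite{dong,shen} for the Tucker format and \cite{qinzhu} for tensor trains. The former use a number of entries that is exponential in the order. The latter uses dense linear measurements, each involving all entries.

Without corruptions, tensor trains are recovered from few entries by cross interpolation \cite{cross} and by algorithms for learning multiplicity automata \cite{beimel}. The effect of small dense noise on cross interpolation is analyzed in \cite{qincross}. Angluin et al.\ \cite{angluin} learn finite automata despite false answers, in time polynomial in the number of lies. At a constant error rate the number of corrupted entries is exponential in $n$. Agnostic tomography of matrix product states \cite{bakshi,cedillo} tolerates constant misspecification, but it uses copies of a quantum state and gives approximations in fidelity.

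Exact decoding at a constant error rate is known for some fixed families. Examples are parities \cite{gl,blr}, which are tensor trains of rank one, and linear functions on the Boolean cube \cite{amireddy}, which have rank two. We know of no earlier exact guarantee for general tensor trains that combines a number of queries polynomial in $n$ with an error rate independent of $n$.

Our algorithms use several classical ideas. The sweep over the modes follows \cite{beimel,cross}. The inner decoder is Prange's information set decoding \cite{prange}, used as an approximation algorithm in the spirit of \cite{bk}. Trying every reliability threshold comes from Forney \cite{forney}, proposing subspaces by sampling from \cite{ransac}, and correction by plurality from \cite{blr}. The difference from the usual decoding setting is that the codes are unknown. They must be learned from the corrupted data, exactly, $n$ times in succession.

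\subsection{Our Contributions}

\begin{enumerate}
\item We compute the distance $\Delta(M^*)$ from $M^*$ to the nearest other tensor whose ranks are no larger. It is a minimum over the modes of a product of two code distances, divided by $q$ (Theorem~\ref{thm:distance}).

\item We recover every nonzero $M^*$ exactly from a total corrupted fraction $\beta\Delta(M^*)$, for any $\beta<1/2$ (Theorem~\ref{thm:main}). The cost is $(1-2\beta)^{-O(r)}$ times a polynomial in $n,q,r$ and $1/(\beta\Delta(M^*))$. If the errors are bounded in each slice, the tolerance becomes $\beta q\Delta(M^*)/(r+1)$ (Theorem~\ref{thm:slice}).

\item For incoherent or generic real tensor trains, we give a fully polynomial algorithm that tolerates a fraction $\widetilde\Omega(1/(\mu r)^2)$ in each slice. It corrects any one entry from $\widetilde O(n\mu^2r^2)$ queries, and the whole tensor from $\widetilde O(nq\mu^2r^2)$ queries (Theorem~\ref{thm:local} and Corollary~\ref{cor:fast}).

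\item We show that the constant $1/2$ is optimal and that the problem contains bounded-distance decoding of arbitrary linear codes. We also show that a slice tolerance of order $1/r^2$ is the best possible for incoherent tensors with $n\ge4$ and $r$ dividing $q$ (Proposition~\ref{prop:limits}).
\end{enumerate}

\subsection{Organization and Notation}

Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:results} states the guarantees. Sections~\ref{sec:proofs} and~\ref{sec:lemmas} contain the proofs.

Throughout, $\F$ is a field, $n,q\ge2$, and $\Sigma=\{0,\dots,q-1\}$. For two functions on a finite set, $\dist(f,g)$ is the fraction of points where they differ. For a linear space $C$ of such functions, let
\[
\delta(C):=\min\{\dist(f,0): f\in C,\ f\ne0\},\qquad \delta(\{0\}):=1 .
\]
We write $C^s$ for the space of functions made of $s$ blocks, each lying in $C$. If $C\neq\{0\}$, then $\delta(C^s)=\delta(C)/s$. Prefixes and suffixes of a string are written $x_{<k}$, $x_{\le k}$ and $x_{>k}$. A field operation, an equality test and a query each cost one unit of time. Logarithms are natural, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors.

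\section{Problem Setup}\label{sec:setup}

Let $M^*:\Sigma^n\to\F$ be nonzero. Its $k$-th \emph{unfolding} is the matrix $M^*(x,z)$ with rows $x\in\Sigma^k$ and columns $z\in\Sigma^{n-k}$. Denote its column space by $\U_k$, its row space by $\V_k$, and its rank by $r_k(M^*)$. In particular $\U_0=\V_n=\F$. We assume that $r_k(M^*)\le r$ for all $k$.

Fixing the last symbol of $x$ in a column gives a column of the previous unfolding. Hence
\begin{equation}\label{eq:nest}
\U_k\subseteq \U_{k-1}^{\,q}.
\end{equation}
Let $\phi_k(x)$ be a row vector whose coordinates form a basis of $\U_k$, with $\phi_0=1$ and $\phi_n=M^*$. By \eqref{eq:nest} there are $r_{k-1}\times r_k$ matrices $A_k(a)$, called \emph{cores}, such that $\phi_k(x,a)=\phi_{k-1}(x)A_k(a)$. Thus
\begin{equation}\label{eq:tt}
M^*(x_1,\dots,x_n)=A_1(x_1)A_2(x_2)\cdots A_n(x_n).
\end{equation}
To \emph{recover} $M^*$ is to output cores satisfying \eqref{eq:tt}.

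We query $Y=M^*+S^*$, where $S^*$ is fixed before the algorithm makes its random choices. A \emph{slice} is a set $\{x:x_k=a\}$. We write $S^*\in\Sp_\alpha$ if at most an $\alpha$ fraction of every slice of $S^*$ is nonzero. Identifiability is measured by
\[
\Delta(M^*):=\min\big\{\dist(M^*,M'):\ M'\ne M^*,\ r_k(M')\le r_k(M^*)\text{ for all }k\big\}.
\]

Algorithm~\ref{alg:main} needs no further assumptions. For Algorithm~\ref{alg:local} and the examples we use three notions, in which $k$ ranges over $1,\dots,n-1$.
\begin{itemize}
\item $M^*$ is \emph{$m$-spanning} if, for each $k$, a sample of $m$ independent uniform rows of the $k$-th unfolding spans $\V_k$ with probability at least $0.99$, and the same holds for columns and $\U_k$.
\item A real $M^*$ is \emph{$\mu$-incoherent} if, for each $k$, orthonormal basis matrices of $\U_k$ and $\V_k$ have squared row norms at most $\mu r/q^k$ and $\mu r/q^{n-k}$, respectively.
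\item A statement holds for \emph{generic} $M^*$ if it holds for all real cores of sizes $1\times r,\ r\times r,\dots,r\times r,\ r\times1$ outside a proper algebraic subset.
\end{itemize}

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:main} finds $\U_1,\U_2,\dots$ in order. Once $\U_{k-1}$ is known, \eqref{eq:nest} makes each column of the $k$-th unfolding of $Y$ a corrupted word of a known code. We decode a sample of these columns. Some will be decoded wrongly, so we build many candidate spaces from them and keep the smallest one that fits the data. That space turns out to be exactly $\U_k$, so no error is passed to the next mode.

The inputs are $r$, an error bound $\alpha>0$, a ratio $\beta\in(0,1/2)$ and a failure probability $\zeta\in(0,1)$. We set
\begin{equation}\label{eq:param}
\begin{gathered}
\gamma=1-2\beta,\qquad \theta=(1+\gamma)\beta,\qquad \alpha'=(1+\gamma/4)\alpha,\\
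N=\Big\lceil \frac{c_1r}{\gamma^2\alpha}\log\frac{nqr}{\gamma\alpha\zeta}\Big\rceil,\qquad
R=\Big\lceil\gamma^{-2r}\log\frac{8nq^2N}{\zeta}\Big\rceil ,
\end{gathered}
\end{equation}
where $c_1$ is a large absolute constant. Note that $1-2\theta=\gamma^2$.

\paragraph{Decoding in a Known Space.}
Let $C$ be a given space of dimension at most $r$. The procedure $\Near(y,C)$ runs $R$ independent trials. A trial starts with no pivots. Call a coordinate \emph{free} if evaluation at it, as a functional on $C$, is outside the span of the evaluations at the pivots. While free coordinates exist, the trial makes a uniformly random one a pivot. It then takes the unique member of $C$ that agrees with $y$ on the pivots. The procedure returns the result closest to $y$.

\paragraph{Finding the Next Space.}
The procedure $\Extend(y_1,\dots,y_N;C)$ receives vectors with the same number of blocks. It has three steps.
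\begin{enumerate}
\item \emph{Decode.} Apply $\Near(\cdot,C)$ to each block of $y_j$. Call the result $w_j$, and let $d_j=\dist(y_j,w_j)$.
\item \emph{Propose.} For each $\tau\in\{d_1,\dots,d_N\}$, repeat the following $R$ times. Start from $T=\{0\}$. Up to $r$ times, choose $j$ uniformly from $\{j:d_j\le\tau,\ w_j\notin T\}$ and replace $T$ by $T+\F w_j$, stopping if this set is empty. Every space encountered, including $\{0\}$, is a candidate.
\item \emph{Test.} Accept a candidate $T$ if $\frac1N\sum_j\dist(y_j,\Near(y_j,T))\le\alpha'/(2\theta)$. Return an accepted candidate of smallest dimension.
\end{enumerate}

\begin{algorithm}[H]
\caption{Robust tensor-train recovery}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $x^1,\dots,x^N,z^1,\dots,z^N$ independently and uniformly from $\Sigma^n$. Set $\phi_0=1$.
\For{$k=1,\dots,n$}
\State Read $y_j(i,a):=Y(x^i_{<k},a,z^j_{>k})$ for all $i,j\le N$ and $a\in\Sigma$.
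\State Let $C$ be the span of the coordinates of $i\mapsto\phi_{k-1}(x^i_{<k})$.
\State If $k<n$, let the coordinates of the row vector $f$ be a basis of $\Extend(y_1,\dots,y_N;C)$.
\State If $k=n$, obtain $f$ by applying $\Near(\cdot,C)$ to each block of $y_1$.
\State For each $a$, solve $f(i,a)=\phi_{k-1}(x^i_{<k})A_k(a)$, $i\le N$. Set $\phi_k(x,a)=\phi_{k-1}(x)A_k(a)$.
\EndFor
\State \Return $A_1,\dots,A_n$, or report failure if some step could not be carried out.
\end{algorithmic}
\end{algorithm}

\paragraph{The Slice Variant.}
When $S^*\in\Sp_\alpha$, we call \Extend{} on at most $r+1$ blocks at a time. Let $T(B)$ be its output on the blocks $B\subseteq\Sigma$, with $T(\emptyset)=\{0\}$. Start with $B=\emptyset$, scan the symbols $a$, and add $a$ to $B$ whenever $\dim T(B\cup\{a\})>\dim T(B)$. After the scan, compute $T(B\cup\{a\})$ for each $a\notin B$. This space expresses block $a$ as a linear function of the blocks in $B$. We use these functions to extend a basis of $T(B)$ to all blocks, and take the result as $f$ in line~5.

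\paragraph{Local Correction.}
Algorithm~\ref{alg:local} computes one prescribed entry $M^*(\xi)$. It maintains a function $g_k$ that mostly agrees with the row $M^*(\xi_{\le k},\cdot)$. The adversary may have overwritten that entire row in $Y$. At each step we therefore rewrite $g_k$ as a combination of fresh random rows, append the next symbol, and vote. Each $g_k$ is defined everywhere, but is evaluated only where the next step needs it.

\begin{algorithm}[H]
\caption{Local correction of the entry $\xi\in\Sigma^n$}\label{alg:local}
\begin{algorithmic}[1]
\State Set $L=\lceil 8\log(20nm/\zeta)\rceil$ and $g_1=Y(\xi_1,\cdot)$.
\For{$k=1,\dots,n-1$}
\For{$t=1,\dots,L$}
\State Draw lists $I_{k,t}$ of $m$ points of $\Sigma^k$ and $J_{k,t}$ of $m$ points of $\Sigma^{n-k}$, independently and uniformly.
\State Find $c_t\in\F^m$ with $c_t^\top Y[I_{k,t},J_{k,t}]=g_k(J_{k,t})$. Take $c_t=0$ if there is none.
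\EndFor
\State Define $g_{k+1}(z)$ as a most frequent value among $c_t^\top Y[I_{k,t},(\xi_{k+1},z)]$, $t\le L$.
\EndFor
\State \Return the single value of $g_n$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:results}

\subsection{Analysis of Algorithm \ref{alg:main}}

The first theorem says that a nearest competitor of $M^*$ can always be obtained by a rank-one change to a single matrix $A_k(a)$.

\begin{theorem}[Distance]\label{thm:distance}
For every field and every nonzero $M^*$,
\[
\Delta(M^*)=\frac1q\,\min_{1\le k\le n}\delta(\U_{k-1})\,\delta(\V_k).
\]
\end{theorem}

\begin{theorem}[Recovery up to half the distance]\label{thm:main}
Let $M^*$ be a nonzero tensor over any field, with ranks at most $r$. Let $\alpha>0$ and $\beta\in(0,1/2)$ satisfy
\[
\dist(Y,M^*)\le\alpha\le\beta\,\Delta(M^*).
\]
Then Algorithm~\ref{alg:main} recovers $M^*$ with probability at least $1-\zeta$. It reads at most $nqN^2$ entries, all chosen in advance, and runs in time $n(1-2\beta)^{-4r}\poly(q,N)$, with $N$ as in \eqref{eq:param}.
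\end{theorem}

We always have $\Delta(M^*)\le1/q$, because an adversary can rewrite one slice. A bound on the errors in each slice removes this dependence on $q$.

\begin{theorem}[Errors bounded in each slice]\label{thm:slice}
Let $M^*$ be nonzero with ranks at most $r$, and let $\beta\in(0,1/2)$. Suppose that $S^*\in\Sp_\alpha$ with
\[
0<\alpha\le\frac{\beta\,q\,\Delta(M^*)}{r+1}.
\]
Then the slice variant of Algorithm~\ref{alg:main} satisfies the conclusions of Theorem~\ref{thm:main}.
\end{theorem}

The next result gives bounds that do not deteriorate with the order.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] If $M^*$ is $\mu$-incoherent, then $q\Delta(M^*)\ge1/(\mu r)^2$, and $M^*$ is $\lceil\mu r\log(100r)\rceil$-spanning.
\item[(b)] A generic $M^*$ is $\lceil r\log(100r)\rceil$-spanning. It has $q\Delta(M^*)\ge1/(2r)$ if $q^{n-1}\ge4r^2$, and $q\Delta(M^*)\ge1/4$ if $q\ge2r$.
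\end{enumerate}
\end{proposition}

Taking $\beta=2/5$ in Theorems~\ref{thm:main} and~\ref{thm:slice} gives the following.

\begin{corollary}\label{cor:generic}
A generic $M^*$ can be recovered with probability at least $1-\zeta$, in time $n\,2^{O(r)}\poly(q,\log(n/\zeta))$, in each of the following cases:
\begin{enumerate}
\item[(i)] $q^{n-1}\ge4r^2$ and $\dist(Y,M^*)\le1/(5qr)$;
\item[(ii)] $q\ge2r$ and $S^*\in\Sp_\alpha$ with $\alpha=1/(10(r+1))$.
\end{enumerate}
\end{corollary}

\subsection{Analysis of Algorithm \ref{alg:local}}

\begin{theorem}[Local correction]\label{thm:local}
Let $M^*$ be $m$-spanning over any field, and let $S^*\in\Sp_\alpha$ with $\alpha\le1/(200m^2)$.
\begin{enumerate}
\item[(a)] For every $\xi\in\Sigma^n$, Algorithm~\ref{alg:local} returns $M^*(\xi)$ with probability at least $1-\zeta$. It reads $O(nm^2\log^2(2nm/\zeta))$ entries.
\item[(b)] $M^*$ can be recovered with probability at least $1-\zeta$ from $O(nqm^2\log^2(nqm/\zeta))$ entries chosen in advance.
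\end{enumerate}
Both running times are polynomial in $n,q,m$ and $\log(1/\zeta)$.
\end{theorem}

Combining this with Proposition~\ref{prop:examples} gives the following.

\begin{corollary}\label{cor:fast}
Let $M^*$ be $\mu$-incoherent, or let it be generic and put $\mu=1$. There is an absolute constant $c>0$ such that, if $S^*\in\Sp_\alpha$ with $\alpha\le c/(\mu r\log 2r)^2$, then $M^*$ is recovered with high probability from $\widetilde O(nq\mu^2r^2)$ entries in time $\poly(n,q,\mu r)$.
\end{corollary}

For bounded $\mu$, the number of queries is within logarithmic factors of $nqr^2$, the size of a list of $r\times r$ cores.

\subsection{Limits of the Guarantees}

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] With $\beta=1/2$, no algorithm achieves the recovery in Theorem~\ref{thm:main} with probability above $1/2$. This holds already for $\F=\R$, $r=1$, $q=2$ and each $n\ge2$.
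\item[(b)] Let $C\subseteq\F^d$ be any linear code of dimension $r$ and minimum weight $w$. Correcting $t\le\beta w$ errors in $C$ reduces, in polynomial time, to the problem of Theorem~\ref{thm:main} with the same $r$ and $\beta$, and with $n=2$, $q=rd+1$ and $\alpha=t/q^2$.
\item[(c)] Let $n\ge4$ and let $r\ge2$ divide $q$. There are two distinct $6$-incoherent tensors with ranks $r$ whose difference lies in $\Sp_{1/r^2}$.
\end{enumerate}
\end{proposition}

\begin{remark}[Robustness]
Let $M'$ attain $\Delta(M^*)$. Changing half of the differing entries, rounded up, makes $M'$ at least as close to $Y$ as $M^*$ is. So Theorem~\ref{thm:main} approaches the unique decoding radius of each individual tensor. Also $M'-M^*\in\Sp_{q\Delta(M^*)}$, so Theorem~\ref{thm:slice} is within a factor $(r+1)/\beta$ of the point where identifiability fails. By Proposition~\ref{prop:limits}(c), the tolerance in Corollary~\ref{cor:fast} is optimal for $6$-incoherent tensors up to a factor $O(\log^2r)$. In particular, the matrix rate $1/(\mu r)$ does not extend to order four. For $n=2$, the incoherent matrix results of \cite{chen,hsu,netra} remain stronger than Corollary~\ref{cor:fast}.
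\end{remark}

\begin{remark}[Time complexity]
For $\beta\le1/4$ we have $(1-2\beta)^{-4r}\le2^{16\beta r}$. This factor is polynomial in $r$ when $\beta=O(\log r/r)$. For fixed $\beta<1/2$, the factor $(1-2\beta)^{-4r}$ is polynomial in $n$ when $r=O(\log n)$. By Proposition~\ref{prop:limits}(b), a fully polynomial algorithm for $\beta=\omega(\log r/r)$ would decode all linear codes in that range, and we know of no such decoder. At $\beta$ of order $r^{-1/2}$ it would solve the low-noise parity problem used in cryptography \cite{alek}.
\end{remark}

\begin{remark}[Scope]
Choosing the entries matters. For $M^*(x)=(-1)^{\langle b,x\rangle}$ with random sign errors, recovery from independent uniform entries is learning parity with noise. Some dependence on $1/\Delta(M^*)$ is also needed, since a tensor with one nonzero entry has $\Delta=q^{-n}$ and takes $\Omega(q^n)$ queries to find. Our results use exact arithmetic. We do not prove stability under dense noise, or approximate recovery beyond half the distance.
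\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:distance}}

The following lemma allows an arbitrary choice of $t_j$ in each column. This is why a candidate space can be tested without knowing the remaining cores.

\begin{lemma}[Separation]\label{lem:sep}
Let $W$ be a space of functions on a finite set, and let $u_1,\dots,u_N\in W$ span $U$. Suppose the row space of the matrix $[u_1\cdots u_N]$ has distance at least $\nu$. Let $T\subseteq W$ be a subspace with $U\not\subseteq T$. Then at least $\nu N$ of the $u_j$ lie outside $T$, and for all $t_1,\dots,t_N\in T$,
\[
\frac1N\sum_j\dist(u_j,t_j)\ge\delta(W)\,\nu .
\]
\end{lemma}

\begin{proof}
Choose a linear combination $\ell$ of coordinate evaluations that vanishes on $T$ but not on $U$. The vector $(\ell(u_j))_j$ is a nonzero element of the row space, so it has at least $\nu N$ nonzero entries. For each such $j$ we have $u_j\notin T$, and $u_j-t_j$ is a nonzero element of $W$.
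\end{proof}

\paragraph{Lower bound.}
Let $M'\ne M^*$ have ranks no larger than those of $M^*$, and let $\U'_k$ be its column spaces. Suppose first that $\U'_k\ne\U_k$ for some $k\in\{1,\dots,n-1\}$, and take the smallest such $k$. Then $\U'_k\subseteq\U_{k-1}^{\,q}$. Since $\dim\U'_k\le\dim\U_k$, we have $\U_k\not\subseteq\U'_k$. Apply Lemma~\ref{lem:sep} to all columns of the $k$-th unfolding, with $W=\U_{k-1}^{\,q}$ and $T=\U'_k$. It gives $\dist(M^*,M')\ge\delta(\U_{k-1})\delta(\V_k)/q$.

If there is no such $k$, then $M^*-M'$ is a nonzero element of $\U_{n-1}^{\,q}$. Hence $\dist(M^*,M')\ge\delta(\U_{n-1})/q$, which is the term $k=n$.

\paragraph{Upper bound.}
Fix $k$, and take nonzero $f\in\U_{k-1}$ and $g\in\V_k$ of minimum weight. Let $\psi(z)$ be the product of the last $n-k$ factors in \eqref{eq:tt}. Then $f(x)=\phi_{k-1}(x)b$ and $g(z)=c^\top\psi(z)$ for some vectors $b,c$. Replace $A_k(0)$ by $A_k(0)+bc^\top$. The core sizes are unchanged, so no rank increases. The tensor changes by $f(x_{<k})\mathbf 1[x_k=0]g(x_{>k})$, which is nonzero on a fraction $\delta(\U_{k-1})\delta(\V_k)/q$ of the entries. \qed

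\subsection{Proof of Theorem \ref{thm:main}}

We use two lemmas proved in Section~\ref{sec:lemmas}. Put $\epsilon_0=\zeta/(8nq^2N)$, so that $(1-\gamma^{2r})^R\le\epsilon_0$.

\begin{lemma}[Decoding]\label{lem:near}
Let $\dim C\le r$, let $u\in C$, and let $y$ be arbitrary. With probability at least $1-\epsilon_0$,
\[
\dist(y,\Near(y,C))\le\dist(y,u)/(2\theta).
\]
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Suppose $\dist(Y,M^*)\le\alpha\le q\Delta(M^*)$. With probability at least $1-\zeta/2$, the strings drawn in Algorithm~\ref{alg:main} satisfy the following for every $k\le n$.
\begin{enumerate}
\item[(i)] Every nonzero member of $\U_{k-1}$ is nonzero at $x^i_{<k}$ for at least $(1-\gamma/8)\delta(\U_{k-1})N$ indices $i$. The corresponding statement holds for $\V_k$ and the $z^j_{>k}$.
\item[(ii)] The entry $(x^i_{<k},a,z^j_{>k})$ is corrupted for at most an $\alpha'$ fraction of the triples $(i,a,j)$. If $S^*\in\Sp_\alpha$, this holds for each $a$ separately.
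\end{enumerate}
\end{lemma}

The main step is the analysis of \Extend.

\begin{lemma}[Finding the next space]\label{lem:extend}
Let $1\le\dim C\le r$ and $s\le q$, and put $\lambda=\delta(C)/s$. Let $u_1,\dots,u_N\in C^s$ span a space $U$ of dimension at most $r$, and suppose the row space of $[u_1\cdots u_N]$ has distance at least $\nu>0$. Write $e_j=\dist(y_j,u_j)$, and assume
\begin{equation}\label{eq:budget}
\frac1N\sum_je_j\le\alpha'\le\theta\lambda\nu .
\end{equation}
Then $\Extend(y_1,\dots,y_N;C)$ returns $U$ with probability at least $1-2qN\epsilon_0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:near} to each of the $sN$ blocks. Except with probability $sN\epsilon_0$,
\begin{equation}\label{eq:dj}
d_j\le e_j/(2\theta)\quad\text{for all }j .
\end{equation}
Fix an outcome of the decoding step for which this holds.

\emph{The space $U$ is proposed.} This is clear if $U=\{0\}$, so assume otherwise. Consider the threshold $\lambda/2$, and call $j$ \emph{kept} if $d_j\le\lambda/2$. Let $p_0$ be the fraction of indices that are not kept. Let $p_1$ be the fraction that are kept and have $w_j\ne u_j$.

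An index of the first kind has $e_j>\theta\lambda$, by \eqref{eq:dj}. An index of the second kind has $e_j\ge\lambda/2$, because $\lambda\le\dist(w_j,u_j)\le d_j+e_j$. So \eqref{eq:budget} gives $\theta\lambda p_0+\lambda p_1/2\le\theta\lambda\nu$, with strict inequality if $p_0>0$. Therefore
\begin{equation}\label{eq:gmd}
p_0<\nu\qquad\text{and}\qquad p_1\le2\theta(\nu-p_0).
\end{equation}

Suppose the current space $T$ is a proper subspace of $U$. By Lemma~\ref{lem:sep}, a fraction at least $\nu$ of the $u_j$ lie outside $T$. So a fraction at least $\nu-p_0-p_1>0$ of the indices are kept and satisfy $w_j=u_j\notin T$. All other indices available to the next random choice make up a fraction at most $p_1$. By \eqref{eq:gmd}, the next vector lies in $U\setminus T$ with probability at least
\[
\frac{\nu-p_0-p_1}{\nu-p_0}\ge1-2\theta=\gamma^2 .
\]
One run therefore passes through $U$ with probability at least $\gamma^{2r}$. The set of kept indices is nonempty, so it equals $\{j:d_j\le\tau\}$ for one of the thresholds that the algorithm tries. Hence $U$ is a candidate except with probability $\epsilon_0$.

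\emph{The space $U$ is accepted.} By Lemma~\ref{lem:near}, except with probability $N\epsilon_0$, the test value of $U$ is at most $\frac1N\sum_je_j/(2\theta)\le\alpha'/(2\theta)$.

\emph{Every accepted space contains $U$.} Let $T$ be a candidate with $U\not\subseteq T$. It lies in $C^s$, and $\delta(C^s)=\lambda$. By Lemma~\ref{lem:sep} and the triangle inequality, its test value is always at least
\[
\lambda\nu-\alpha'\ge\frac{\alpha'}{\theta}-\alpha'>\frac{\alpha'}{2\theta},
\]
where we used $\theta<1/2$. So $T$ is rejected.

It follows that $U$ is the unique accepted space of smallest dimension. The total failure probability is at most $((s+1)N+1)\epsilon_0\le2qN\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix strings satisfying Lemma~\ref{lem:sample}. This event involves only the true spaces and the corruption, so the same strings may be used at every mode. We show by induction that the coordinates of $\phi_k$ form a basis of $\U_k$ for $k<n$. This is true for $k=0$.

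Assume it for $k-1$. Then $C$ is the restriction of $\U_{k-1}$ to the sample, and this restriction is injective by (i). Let $u_j(i,a)=M^*(x^i_{<k},a,z^j_{>k})$, which lies in $C^q$. No nonzero element of $\V_k$ vanishes on all sampled suffixes, so the sampled columns span $\U_k$. Thus the $u_j$ span the restriction of $\U_k$.

By (i), we have $\lambda\ge(1-\gamma/8)\delta(\U_{k-1})/q$, and we may take $\nu=(1-\gamma/8)\delta(\V_k)$. Theorem~\ref{thm:distance} gives $\lambda\nu\ge(1-\gamma/4)\Delta(M^*)\ge(1-\gamma/4)\alpha/\beta$. Hence
\begin{equation}\label{eq:margin}
\theta\lambda\nu\ge(1+\gamma)(1-\gamma/4)\,\alpha\ge\alpha' .
\end{equation}
Together with (ii), this is \eqref{eq:budget}. If $k<n$, Lemma~\ref{lem:extend} shows that \Extend{} returns the restriction of $\U_k$, except with probability $2qN\epsilon_0$. By injectivity, line~7 has a unique solution, and it lifts $f$ to a basis of $\U_k$.

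If $k=n$, all the $y_j$ coincide, so $\dist(y_1,u_1)\le\alpha'$. By Lemma~\ref{lem:near} and \eqref{eq:margin}, except with probability $q\epsilon_0$,
\begin{equation}\label{eq:last}
\dist(f,u_1)\le\frac{\alpha'}{2\theta}+\alpha'<\frac{\alpha'}{\theta}\le\lambda .
\end{equation}
Both $f$ and $u_1$ lie in $C^q$, so $f=u_1$ and $\phi_n=M^*$. The total failure probability is at most $\zeta/2+2nqN\epsilon_0\le\zeta$.

Each mode reads $qN^2$ entries. It produces at most $NRr+1$ candidates, and each test makes $N$ calls to \Near{} with $R$ trials each. The values $\phi_k(x^i_{\le k})$ are updated from those of the previous mode. So a mode costs $R^2\poly(q,N)=\gamma^{-4r}\poly(q,N)$ operations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slice}}

We use the same induction. For $B\subseteq\Sigma$, let $U(B)$ be the restriction of $\U_k$ to the sampled prefixes and the blocks in $B$. Suppose $1\le|B|\le r+1$. By Lemma~\ref{lem:sample}(ii), the error fraction on these blocks is at most $\alpha'$. Their rows are restrictions of members of $\V_k$, so the same $\nu$ is valid. Now $\lambda=\delta(C)/|B|$, which gives
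\[
\lambda\nu\ge(1-\gamma/4)\,\frac{q\Delta(M^*)}{r+1}\ge(1-\gamma/4)\frac{\alpha}{\beta}.
\]
So \eqref{eq:margin} holds, and Lemma~\ref{lem:extend} gives $T(B)=U(B)$. There are at most $2q$ calls to \Extend{} per mode.

Assume these calls succeed. Each symbol added to $B$ raises $\dim U(B)$, so $|B|\le r$ throughout. If $a$ is not added, then every member of $\U_k$ that vanishes on the current blocks also vanishes on block $a$. Hence the restriction $\U_k\to U(B)$ is injective for the final $B$. Each $U(B\cup\{a\})$ is then the graph of a linear map on $U(B)$, and these maps extend $U(B)$ to $U(\Sigma)$.

At $k=n$, the bound \eqref{eq:last} holds for each block separately, with $\lambda=\delta(C)$. The failure probability is at most $\zeta/2+4nq^2N\epsilon_0=\zeta$. The queries are unchanged, and the time grows by a factor polynomial in $q$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

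\paragraph{Part (a).}
We maintain the bound
\begin{equation}\label{eq:inv}
\dist\big(g_k,\,M^*(\xi_{\le k},\cdot)\big)\le\frac1{10m}.
\end{equation}
It holds for $k=1$ because $S^*\in\Sp_\alpha$. Suppose it holds for $k$, and condition on $g_k$. The lists drawn at step $k$ are independent of $g_k$.

Let $e(z)$ be the fraction of $x\in\Sigma^k$ for which $(x,\xi_{k+1},z)$ is corrupted. Its average over $z$ is at most $\alpha$. Call $z$ \emph{good} if $e(z)\le1/(10m)$. The other $z$ make up a fraction at most $10m\alpha\le1/(20m)$.

Fix a good $z$ and a trial with lists $I,J$. Consider four conditions.
\begin{enumerate}
\item The rows $I$ span $\V_k$ and the columns $J$ span $\U_k$.
\item $Y[I,J]$ contains no error.
\item $g_k$ is correct on $J$.
\item $Y[I,(\xi_{k+1},z)]$ contains no error.
\end{enumerate}
They fail with total probability at most $0.02+m^2\alpha+0.1+0.1<1/4$. When they hold, the linear system has a solution $c$, because the rows $I$ span $\V_k$. For any solution, $c^\top M^*[I,\cdot]-M^*(\xi_{\le k},\cdot)$ is a combination of rows that vanishes on a spanning set of columns. It is therefore zero, and the trial gives $M^*(\xi_{\le k+1},z)$.

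By Hoeffding's inequality, $g_{k+1}(z)$ is wrong with probability at most $e^{-L/8}$. By Markov's inequality, the good $z$ at which it is wrong make up a fraction above $1/(20m)$ with probability at most $20me^{-L/8}\le\zeta/n$. Otherwise \eqref{eq:inv} holds for $k+1$. At $k=n$ the domain is one point, so \eqref{eq:inv} says that the output is correct.

Step $k$ reads $Y[I_{k,t},J_{k,t}]$ for each $t$. It evaluates $g_{k+1}$ on at most $mL$ points, at a cost of $mL$ entries each. The total is $O(nm^2L^2)$.

\paragraph{Part (b).}
Draw the lists once, and read the entries above for all $q$ values of each symbol of $\xi$. These $O(nqm^2L^2)$ entries allow us to run Algorithm~\ref{alg:local} on any $\xi$. We use it to supply entries to ordinary cross interpolation, which we recall for completeness.

For each $1\le k<n$, draw $m\lceil\log(2n/\zeta)\rceil$ further suffixes of length $n-k$. With probability at least $1-\zeta/2$, their columns span $\U_k$ for every $k$. For $k=n$ use the empty suffix. Linear relations between rows can then be read from these columns.

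Let $P_0$ consist of the empty prefix. Suppose the rows indexed by $P_{k-1}$ form a basis of $\V_{k-1}$. Then the rows indexed by $P_{k-1}\times\Sigma$ span $\V_k$. Choose a basis $P_k$ among them, and put $\psi_k(z)=(M^*(p,z))_{p\in P_k}$. Solve $\psi_{k-1}(a,z)=A_k(a)\psi_k(z)$ on the sampled columns. This gives $M^*(x)=A_1(x_1)\cdots A_n(x_n)\psi_n$, and we absorb the scalar $\psi_n$ into $A_n$.

Since $r_k\le m$, this uses at most $Q=nqm^2\lceil\log(2n/\zeta)\rceil$ entries of $M^*$. In an error-free execution these entries do not depend on the lists $I_{k,t},J_{k,t}$. Apply part (a) with failure probability $\zeta/(2Q)$ and take a union bound. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

\paragraph{Part (a).}
Let $\ell_x\in\R^{r_k}$ be the rows of an orthonormal basis matrix of $\U_k$. Let $H\subseteq\R^{r_k}$ have codimension $D$. The squared distances of the $\ell_x$ to $H$ sum to $D$, and each is at most $\mu r/q^k$. So a fraction at least $D/(\mu r)$ of the $\ell_x$ lie outside $H$. With $D=1$, this gives $\delta(\U_k)\ge1/(\mu r)$.

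It also shows that each uniform sample multiplies the expected codimension of the sampled span by at most $1-1/(\mu r)$. After $\lceil\mu r\log(100r)\rceil$ samples this expectation is at most $0.01$. When the sampled $\ell_x$ span $\R^{r_k}$, the corresponding rows span $\V_k$. The same argument applies to the transpose, and Theorem~\ref{thm:distance} gives the bound on $\Delta(M^*)$.

\paragraph{Part (b).}
Fix $1\le k<n$, and let $\rho=\min(r,q^k)$. We claim that, generically, any $\rho$ of the vectors $A_1(x_1)\cdots A_k(x_k)$ with distinct $x$ are linearly independent. It suffices to exhibit one such choice of cores.

Let $t(x)$ be the integer with base-$q$ digits $x$, so that $t(x,a)=qt(x)+a$. By the binomial theorem, $(1,t,\dots,t^{r-1})$ is updated linearly when $a$ is appended. These vectors are therefore products of cores, and the Vandermonde determinant proves the claim. Intersecting finitely many nonempty Zariski-open sets gives the claim for all $k$, and for suffixes, at once.

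A nonzero member of $\U_k$ thus has at most $\rho-1$ zeros. So $\delta(\U_k)\ge1-(\rho-1)/q^k\ge1/r$, and $\delta(\U_k)\ge1/2$ when $q^k\ge2r$. The same bounds hold for $\V_k$, with $q^{n-k}$ in place of $q^k$. If $q^{n-1}\ge4r^2$, then one of $q^{k-1}$ and $q^{n-k}$ is at least $2r$. If $q\ge2r$, then all the distances are at least $1/2$. Theorem~\ref{thm:distance} gives both bounds on $\Delta(M^*)$.

Finally, any $\rho$ distinct rows span $\V_k$. If $D$ more distinct rows are needed, a sample is new with probability at least $D/\rho\ge D/r$. The argument of part (a) now applies with $\mu=1$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

\paragraph{Part (a).}
The tensors $1$ and $(-1)^{x_1}$ have rank one and no zero entries. By Theorem~\ref{thm:distance}, each has $\Delta=1/2$. The tensor $Y=(-1)^{x_1x_2}$ is at distance $1/4$ from both.

\paragraph{Part (b).}
Let $y$ differ from $c\in C$ in at most $t$ positions. Form $M^*$ from $d$ copies of each of $r$ basis codewords, followed by $c$, as columns. Pad it with zero rows to size $q\times q$. Then $\delta(\U_1)=w/q$. A nonzero functional on $C$ is nonzero on some basis codeword, so $\delta(\V_1)\ge d/q\ge w/q$. Theorem~\ref{thm:distance} gives $\Delta(M^*)=w/q^2$.

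Replacing $c$ by $y$ gives a matrix $Y$ that can be built from the input. It satisfies $\dist(Y,M^*)\le t/q^2\le\beta\Delta(M^*)$. Recovering $M^*$ reveals $c$.

\paragraph{Part (c).}
Let $s_1=x_1+x_2$ and $s_2=x_3+\dots+x_n$, both modulo $r$. Put $M_G(x)=G_{s_1,s_2}$, where $G$ is either $I_r$ or $I_r$ with one off-diagonal entry set to $1$. On every slice, $(s_1,s_2)$ is uniform. So the two tensors differ on a $1/r^2$ fraction of each slice.

In both cases $\sigma_{\min}(G)^2\ge(3-\sqrt5)/2>1/3$, and every row and column of $G$ has squared norm at most $2$. For $k\le2$, a column $z$ of the $k$-th unfolding is a function of the prefix sum modulo $r$. As a vector $b(z)\in\R^r$, it is a cyclic shift of a column of $G$. For uniform $z$, that column is uniform and independent of the shift, so $\mathbb E\,bb^\top\succeq I/(3r)$.

Hence $\U_k$ consists of all functions of the prefix sum, and its squared row norms equal $r/q^k$. Those of $\V_k$ are
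\[
q^{-(n-k)}\,b(z)^\top(\mathbb E\,bb^\top)^{-1}b(z)\le 6r/q^{n-k}.
\]
For $k>2$, exchange rows and columns. \qed

\section{Proofs for Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:near}}

Let $E$ be the set of coordinates where $y$ and $u$ differ. Consider a stage of one trial at which no pivot lies in $E$, and let $A$ be the set of free coordinates. Whatever pivots follow, the result agrees with $u$ outside $A$. It therefore differs from $y$ in at most $|E\setminus A|+|A|$ coordinates.

If $|E\cap A|\ge2\theta|A|$, which includes the case $A=\emptyset$, this number is at most $|E|/(2\theta)$. The trial is then certain to succeed. Otherwise the next pivot avoids $E$ with probability more than $1-2\theta=\gamma^2$. There are at most $r$ pivots, so a trial succeeds with probability at least $\gamma^{2r}$. All $R$ trials fail with probability at most $\epsilon_0$. \qed

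\subsection{Proof of Lemma \ref{lem:sample}}

\paragraph{Part (i).}
Let $W$ be one of the $2n$ spaces, and let $v_1,\dots,v_N$ be the corresponding sample points. They are independent and uniform. Theorem~\ref{thm:distance} gives $\delta(W)\ge q\Delta(M^*)\ge\alpha$.

For each index set $B$ with $|B|<\dim W$, fix a nonzero $f_B\in W$ that vanishes on $\{v_i:i\in B\}$ and depends only on these points. Each remaining point lies in the support of $f_B$ independently, with probability at least $\delta(W)$. We have $N-r\ge(1-\gamma/16)N$. By the Chernoff bound, $f_B$ is nonzero at fewer than $(1-\gamma/8)\delta(W)N$ sample points with probability at most $\exp(-\gamma^2\alpha N/1024)$. There are at most $N^r$ sets $B$.

Now let $f\in W$ be nonzero. The evaluations at its sampled zeros span a proper subspace of the dual of $W$. Let $B$ index a basis of this subspace, chosen among those zeros. Then $f_B$ vanishes at every sampled zero of $f$. So the bound for all $f_B$ implies the bound for $f$.

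\paragraph{Part (ii).}
Fix $k$. Let $h(x,z)\in[0,1]$ be the fraction of symbols $a$ for which $(x,a,z)$ is corrupted. Its mean is at most $\alpha$. Split the $N^2$ pairs $(i,j)$ into $N$ cyclic diagonals. Along a diagonal, the values $h(x^i_{<k},z^j_{>k})$ are independent. Their average exceeds $\alpha'$ with probability at most $\exp(-\gamma^2\alpha N/48)$. If $S^*\in\Sp_\alpha$, apply the same argument to the corruption indicator of each $a$ instead.

The total failure probability is at most
\[
2nN^re^{-\gamma^2\alpha N/1024}+nqNe^{-\gamma^2\alpha N/48}.
\]
This is at most $\zeta/2$ when the constant $c_1$ in \eqref{eq:param} is large enough. \qed

\end{document}
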